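# Horizon-Free Double Robustness in Offline Policy Evaluation with Misspecified Log-Linear Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study offline policy evaluation when the features represent neither the value function $Q$ nor the occupancy ratio $w$. We assume independent transitions, bounded features, and bounded $Q$ and $\ln w$. Let $\varepsilon_Q$ and $\varepsilon_w$ be the uniform errors of approximating $Q$ and $\ln w$ with the features. We show that log-linear weights solving the balance equations of the linear direct method have normalized bias at most $(1+\sqrt\gamma)\,\varepsilon_Q\varepsilon_w$. This holds for every discount factor $\gamma\in[0,1]$, with no invertibility, completeness or mixing condition. A constrained estimator attains this bound from $n$ samples, up to a polynomially small remainder and a term of order $\operatorname{osc}(Q)\,\varepsilon_w^2/\ln n$. At $\gamma=1$ both main terms are minimax optimal, the first with its constant as $\varepsilon_w\to0$ and the second up to a universal factor. We also obtain horizon-free bounds for the ordinary tile-coding estimator.

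## 1 Introduction

Offline policy evaluation (OPE) asks for the value of a policy given transitions collected from some other distribution. The features used in practice are rarely exact, so it matters how their approximation errors turn into evaluation error.

Miyaguchi (2021) studied this question for the linear direct method (DM). Its asymptotic bias is the inner product of a Bellman residual and a residual of the occupancy ratio. However, the first residual belongs to the *fitted* value function. Bounding it by the approximation error of the *true* value function costs the norm of a matrix inverse. That inverse must be assumed to exist, and its norm grows with the horizon $1/(1-\gamma)$ even for tile coding. Recent methods remove the invertibility assumption, but their contraction arguments still lose powers of the horizon (van der Laan and Kallus, 2026a,b).

We show that neither cost is necessary when $Q$ and $\ln w$ are bounded. We keep the equations of the linear DM and make the logarithm of its weights linear in the features. Values are normalized to $[0,1]$, the statistical results assume independent transitions, and $V$ denotes the oscillation of $Q$. The contributions are as follows.

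1. **A universal product bound (Theorem 3).** Every population solution has bias at most $(1+\sqrt\gamma)\varepsilon_Q\varepsilon_w$. This covers arbitrary bounded features and all $\gamma\in[0,1]$, including average reward.
2. **A finite-sample bound (Theorem 4).** A constrained estimator always exists. With a suitable constraint, its error is at most $(1+\sqrt\gamma)\varepsilon_Q\varepsilon_w+O(V\varepsilon_w^2/\ln n)$ plus a polynomially small term.
3. **Matching lower bounds (Theorem 5, Corollary 6).** At $\gamma=1$, the constant $2$ cannot be improved as $\varepsilon_w\to0$, and the term $V\varepsilon_w^2/\ln n$ cannot be removed. The latter is necessary even when one feature represents $Q$ exactly.
4. **Tile coding (Theorem 7).** The unmodified tile-coding DM obeys the same population bound. It has a horizon-free finite-sample bound when all tiles have enough mass.

"Horizon-free" means that the constants involve neither $1/(1-\gamma)$ nor a mixing time. The quantities $\varepsilon_Q$, $\varepsilon_w$, $V$ and the range of $\ln w$ belong to the problem at hand and may vary with $\gamma$.

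The usual proof of double robustness multiplies the errors of two estimated functions. That route is unavailable here, because the reweighted distribution can be nearly singular to the true occupancy however small $\varepsilon_w$ is. We prove instead that it is nearly *invariant* under the true dynamics, in total variation.

## 2 Preliminary

### 2.1 Notation

Write $\langle f\rangle_m:=\int f\,dm$ and $\operatorname{osc}f:=\sup f-\inf f$. Total variation is normalized so that $|\langle f\rangle_m-\langle f\rangle_{m'}|\le2\|f\|_\infty\mathrm{TV}(m,m')$. The letter $C$ denotes a universal constant, and $C_B$ denotes a factor at most $Ce^{CB}$. Both may change from line to line.

### 2.2 Problem Setup

Let $\mathcal X=\mathcal S\times\mathcal A$. Let $P$ be the transition kernel on $\mathcal X$ under the target policy $\pi$, let $p_0^\pi$ be the known initial distribution, and let $\bar r:\mathcal X\to[0,1]$ be the mean reward. For $\gamma\in[0,1]$, define
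$$P_\gamma(x,\cdot):=\gamma P(x,\cdot)+(1-\gamma)p_0^\pi .$$
The occupancy distribution $\nu$, the normalized value $J$ and the value function $Q$ satisfy
$$\nu P_\gamma=\nu,\qquad J=\langle\bar r\rangle_\nu,\qquad Q-P_\gamma Q=\bar r-J. \tag{1}$$

For $\gamma<1$, these hold with $\nu=(1-\gamma)\sum_h\gamma^hp_0^\pi P^h$ and $Q=\sum_h\gamma^hP^h\bar r$. Thus $J$ is $1-\gamma$ times the discounted return. For $\gamma=1$, we assume that (1) has a solution with $Q$ bounded. Then $J$ is the long-run average reward. The chain may be periodic or reducible. In all cases, $V:=\operatorname{osc}Q$.

### 2.3 Assumptions

**Assumption 1 (Data).** The triples $(x_i,r_i,s_i')$, $1\le i\le n$, are i.i.d. Here $x_i\sim\mu$ for an unknown $\mu$, and the reward $r_i\in[0,1]$ and next state $s_i'$ are drawn from the environment at $x_i$.

**Assumption 2 (Features).** The map $\phi:\mathcal X\to\mathbb R^K$ is bounded and measurable. Let $\mathcal F_\phi:=\operatorname{span}\{1,\phi_1,\dots,\phi_K\}$. After deleting redundant coordinates, we take these functions to be linearly independent.

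**Assumption 3 (Two-sided coverage).** The ratio $w:=d\nu/d\mu$ exists and $\ln w$ is bounded.

**Definition 1 (Approximation errors).**
$$\varepsilon_Q:=\min_{q\in\mathcal F_\phi}\|Q-q\|_\infty,\qquad \varepsilon_w:=\min_{f\in\mathcal F_\phi}\|\ln w-f\|_\infty .$$

Let $\rho_i:=\gamma\,\delta_{s_i'}\otimes\pi(\cdot|s_i')+(1-\gamma)p_0^\pi$ and $\Delta_ih:=h(x_i)-\langle h\rangle_{\rho_i}$. Then $\mathbb E[\Delta_ih\mid x_i]=(h-P_\gamma h)(x_i)$.

## 3 Log-Linear Direct Method

The linear DM can be viewed as a weighted average of rewards. Its weights are linear in $\phi$ and give each feature the same mean before and after a transition (Uehara et al., 2020). We impose the same condition on log-linear weights.

**Definition 2 (Imbalance).** Let $\mu_\theta\propto e^{\theta^\top\phi}\mu$ and $\omega_i(\theta)\propto e^{\theta^\top\phi(x_i)}$, both normalized to total mass one. The population and empirical imbalances are
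$$z(\theta):=\langle\phi-P_\gamma\phi\rangle_{\mu_\theta},\qquad \hat z(\theta):=\sum_i\omega_i(\theta)\Delta_i\phi .$$

The roots of $\hat z$ are the fixed points of fitted occupancy-ratio evaluation (van der Laan and Kallus, 2026a) with an unconstrained linear class. A root need not exist, so we use a relaxation. Note that $\|\theta\|_\phi:=\operatorname{osc}(\theta^\top\phi)$ is a norm, and let $\Theta_B:=\{\theta:\|\theta\|_\phi\le B\}$.

**Definition 3 (Log-linear DM).** A list $\theta_1,\dots,\theta_T\in\Theta_B$ is *balanced* if
$$\frac1T\sum_{t=1}^T(\theta_t-\theta)^\top\hat z(\theta_t)\le\frac1n\qquad\text{for all }\theta\in\Theta_B. \tag{2}$$
Its estimate is $\hat J:=\frac1T\sum_t\sum_i\omega_i(\theta_t)r_i$.

Any root of $\hat z$ in $\Theta_B$ is a balanced list of length one. In general, a balanced list can be found in a number of steps that does not depend on $\gamma$.

**Proposition 1.** Suppose $\|\phi\|_2\le1$ and $\Theta_B\subset\{\|\theta\|_2\le R\}$. Let $T\ge4R^2n^2$ and $\theta_1=0$. Let $\theta_{t+1}$ be the Euclidean projection of $\theta_t-\frac{R}{2\sqrt T}\hat z(\theta_t)$ onto $\Theta_B$. Then $\theta_1,\dots,\theta_T$ is balanced.

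Proofs of the propositions in the main text are in Section E.

## 4 Main Results

### 4.1 Population Bias

The analysis rests on the following inequality. It says that the imbalance of a single function controls the imbalance of all bounded functions.

**Lemma 2.** Let $m$ be a probability measure such that $g:=\ln(dm/d\nu)$ is bounded. Put $\mathcal E(m):=\langle g-P_\gamma g\rangle_m$. Then
$$\mathcal E(m)\ge\frac{4}{1+\sqrt\gamma}\,\mathrm{TV}(m,mP_\gamma)^2, \tag{3}$$
$$\mathcal E(m)\ge\frac1{2+\operatorname{osc}g}\iint\{g(x')-g(x)\}^2P_\gamma(x,dx')\,m(dx). \tag{4}$$

*Proof.* Put $m':=mP_\gamma$, $t:=\mathrm{TV}(m,m')$, $A:=\mathrm{KL}(m\|\nu)$ and $A':=\mathrm{KL}(m'\|\nu)$. Since $\nu$ is invariant, $dm'/d\nu$ is bounded above and away from zero. All these divergences are therefore finite, and
$$\mathcal E(m)=\langle g\rangle_m-\langle g\rangle_{m'}=A-A'+\mathrm{KL}(m'\|m).$$
Joint convexity and data processing give $A'\le\gamma A$. Pinsker's inequality gives $\mathrm{KL}(m'\|m)\ge2t^2$. With the triangle inequality, it also gives $(\sqrt A+\sqrt{A'})^2\ge2t^2$. Hence
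$$A-A'\ge\frac{1-\sqrt\gamma}{1+\sqrt\gamma}\big(\sqrt A+\sqrt{A'}\big)^2\ge\frac{1-\sqrt\gamma}{1+\sqrt\gamma}\,2t^2 .$$
Adding the two lower bounds proves (3).

Next, invariance gives $\iint e^{g(x')-g(x)}P_\gamma(x,dx')m(dx)=\langle e^g\rangle_\nu=1$. Therefore
$$\mathcal E(m)=\iint\psi\big(g(x')-g(x)\big)P_\gamma(x,dx')\,m(dx),\qquad\psi(y):=e^y-1-y .$$
The bound $\psi(y)\ge y^2/(2+|y|)$ proves (4). ∎

**Theorem 3 (Horizon-free double robustness).** Suppose Assumptions 2 and 3 hold and $\gamma\in[0,1]$. Every $\theta\in\mathbb R^K$ with $z(\theta)=0$ satisfies
$$\mathrm{TV}(\mu_\theta,\mu_\theta P_\gamma)\le\frac{1+\sqrt\gamma}2\,\varepsilon_w,\qquad\big|\langle\bar r\rangle_{\mu_\theta}-J\big|\le(1+\sqrt\gamma)\,\varepsilon_Q\varepsilon_w .$$

*Proof.* Let $f,q$ attain the minima in Definition 1. Put $\ell:=\ln w-f$, $e:=Q-q$ and $t:=\mathrm{TV}(\mu_\theta,\mu_\theta P_\gamma)$. By hypothesis, $\langle h-P_\gamma h\rangle_{\mu_\theta}=0$ for every $h\in\mathcal F_\phi$.

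The function $g=\ln(d\mu_\theta/d\nu)$ satisfies $g+\ell\in\mathcal F_\phi$. Thus (3) gives
$$\frac{4t^2}{1+\sqrt\gamma}\le\mathcal E(\mu_\theta)=-\langle\ell-P_\gamma\ell\rangle_{\mu_\theta}\le2\varepsilon_wt,$$
which is the first claim. By (1), $\langle\bar r\rangle_{\mu_\theta}-J=\langle e-P_\gamma e\rangle_{\mu_\theta}$. This is at most $2\varepsilon_Qt$ in absolute value. ∎

No value function is fitted, and the root need not be unique. Nor need $\mu_\theta$ be close to $\nu$; an example is given at the end of Section B.

### 4.2 Finite-Sample Error

Let $\operatorname{sd}(h)$ denote the standard deviation of $h$ under $\mu$.

**Theorem 4.** Suppose Assumptions 1–3 hold, $\gamma\in[0,1]$ and $B\ge\max\{1,4\operatorname{osc}(\ln w)\}$. For $0<\delta<1$, put
$$\zeta:=\sqrt{\frac{K\ln(en)+\ln(1/\delta)}n}.$$

(a) With probability at least $1-\delta$, the estimate of every balanced list satisfies
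$$|\hat J-J|\le(1+\sqrt\gamma)\Big(\varepsilon_Q\varepsilon_w+\frac{V\varepsilon_w^2}B\Big)+C_B(1+V)\zeta .$$

(b) Fix $f,q\in\mathcal F_\phi$ with $\operatorname{osc}f\le B/2$ and $\operatorname{osc}q\le2V$. With probability at least $1-\delta$, every such estimate satisfies
$$|\hat J-J|\le C_B\big\{\operatorname{sd}(Q-q)\operatorname{sd}(\ln w-f)+V\operatorname{sd}(\ln w-f)^2+(1+V)\zeta\big\}.$$

*Proof. (Sketch)* We test (2) at the approximant of $\ln w$, shifted in both directions along the approximant of $Q$. This bounds the average of $\mathcal E(\mu_{\theta_t})$ and the remaining imbalance simultaneously. Inequality (4) bounds the sampling noise in terms of $\mathcal E$ itself, so no contraction is needed. The full proof is in Section A. ∎

Part (b) shows that mean-square approximation suffices, at the price of a constant depending on $B$. In part (a), taking $B$ to be a small multiple of $\ln n$ keeps the last term polynomially small and leaves $V\varepsilon_w^2/\ln n$.

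### 4.3 Optimality

The term $V\varepsilon_w^2/\ln n$ survives when $Q$ is exactly realizable, and might seem to be an artifact of the constraint. At $\gamma=1$ no estimator can avoid it.

**Theorem 5.** Fix $n\ge1$ and $b>0$. In each case below there is a family of problems on a finite state space with one action. Its members satisfy Assumptions 1–3 and $\operatorname{osc}(\ln w)\le2b$, so $\varepsilon_w\le b$. Every estimator has error at least $t$, with probability greater than $1/3$, on some member.

(a) For any $\gamma\in[0,1]$ and $0<a\le1/8$, the members have $V=2a$, so $\varepsilon_Q\le a$ for every feature map, and
$$t=(1+\gamma)\,a\tanh b .$$

(b) For $\gamma=1$ and any $0<v\le1/b$, the members have $V\le v$ and $\varepsilon_Q=0$ for one common scalar feature, and
$$t=\frac{v\tanh^2b}{200\ln(8n)} .$$

The proof is in Section B. To combine the two theorems, consider problems satisfying Assumptions 1–3 with
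$$\varepsilon_Q\le a,\qquad\varepsilon_w\le b,\qquad V\le v,\qquad\operatorname{osc}(\ln w)\le2 .$$
Let $\mathfrak M_n$ be the infimum of all $t$ with the following property. For every $\gamma\in[0,1]$, every $(\mathcal X,\pi,p_0^\pi)$ and every feature map of dimension at most $K$, some estimator has $\mathbb P(|\hat J-J|>t)\le1/3$ on all such problems.

**Corollary 6 (Minimax error over all horizons).** Let $K\ge1$, $n\ge2$, $0<b\le1$, $0<v\le1/b$ and $0\le a\le\min\{1/8,v/2\}$. Then
$$\max\Big\{2a\tanh b,\ \frac{v\tanh^2b}{200\ln(8n)}\Big\}\le\mathfrak M_n\le2ab+\frac{Cvb^2}{\ln n}+\frac{C(1+v)\sqrt K}{n^{1/3}} .$$

*Proof.* The lower bound is Theorem 5 with $\gamma=1$. For the upper bound, apply Theorem 4(a) with $\delta=1/3$ and $B=\max\{8,c\ln n\}$. Choose the universal constant $c>0$ so that $C_B\le Cn^{1/12}$. ∎

Fix the other parameters and let $n\to\infty$. For $a>0$, all limit points of $\mathfrak M_n$ are $2ab(1+O(b^2))$. For $a=0$, we have $\mathfrak M_n\asymp vb^2/\ln n$. At any fixed $\gamma$, the leading constants $1+\sqrt\gamma$ and $1+\gamma$ differ by a factor below $1.21$, and they agree at $\gamma=0$ and $\gamma=1$. To leading order, an infinite horizon exactly doubles the minimax bias of the bandit problem.

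### 4.4 Tile Coding and Nonparametric Rates

Suppose $\mathcal F_\phi$ consists of the functions constant on each tile of a partition $A_1,\dots,A_K$. Let $N_k$ be the number of $x_i$ in $A_k$. Let $\hat p$ be any stationary probability vector of the matrix
$$\hat M_{kl}:=\frac1{N_k}\sum_{x_i\in A_k}\rho_i(A_l).$$
Set
$$\hat J_{\rm DM}:=\sum_k\frac{\hat p_k}{N_k}\sum_{x_i\in A_k}r_i,$$
with $\hat J_{\rm DM}:=0$ if a tile is empty. For $\gamma<1$ and nonempty tiles, this is the normalized linear DM. Its population version $J^\sharp$ replaces averages within $A_k$ by expectations under $\mu(\cdot|A_k)$.

**Theorem 7.** Suppose Assumptions 1 and 3 hold, $\gamma\in[0,1]$ and $c_*:=\min_k\mu(A_k)>0$. Then
$$|J^\sharp-J|\le(1+\sqrt\gamma)\,\varepsilon_Q\varepsilon_w .$$
If $\operatorname{osc}(\ln w)\le B$, then with probability at least $1-\delta$,
$$|\hat J_{\rm DM}-J|\le C_B\Big\{\varepsilon_Q\varepsilon_w+(1+V)\sqrt{\frac{\ln(en/\delta)}{c_*n}}\Big\}.$$

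The proof is in Section C. The weights are unconstrained here, and the aggregated chain is not required to mix. The bounds yield the following rates.

**Proposition 8.** Suppose Assumptions 1 and 3 hold and $\mathcal X=[0,1]^d$. Suppose $\ln w$ and $Q$, up to additive constants, have Hölder norms at most $M$ of orders $\beta>0$ and $\alpha\ge0$, respectively. Order zero means bounded. Then, with probability at least $1-1/n$, each estimator below has error $O\big((\ln n/n)^{s/(2s+d)}\big)$ at a suitable resolution. The constant does not depend on $\gamma\in[0,1]$.

1. The log-linear DM with piecewise polynomial features, where $s=\beta+\min\{\alpha,\beta\}$.
2. The tile-coding DM, where $s=\alpha+\beta$, provided $\alpha,\beta\le1$ and $\mu$ has a density bounded away from zero.

For $\alpha=0$ and $\beta=1$, the exponent is $1/(d+2)$. Miyaguchi (2021) obtains essentially $1/(2d+1)$ with horizon-dependent constants, while allowing dependent data and a vanishing ratio.

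## 5 Related Work

**Linear methods.** Miyaguchi (2021) derived the inner-product form of the bias and proved consistency of tile coding. Off-policy linear fixed points can amplify approximation error without bound (Kolter, 2011; Amortila et al., 2023). Invertibility remains central to their analysis (Perdomo et al., 2023; Amortila et al., 2026). With on-policy weights, bounds that avoid a horizon factor are known for state aggregation (Van Roy, 2006) and for temporal-difference learning in a Dirichlet seminorm (Liu and Olshevsky, 2021). Inequality (4) is an entropic counterpart of that seminorm.

**Weighting methods.** Minimax weight learning (Uehara et al., 2020) needs no matrix inverse, but its general guarantees are additive in the approximation errors. Doubly robust estimators (Kallus and Uehara, 2022) multiply the errors of two fitted functions, each of which must then be bounded. For $\gamma=0$, our weights are those of entropy balancing, whose double robustness was shown by Zhao and Percival (2017).

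**Fitted occupancy ratios.** The closest work is van der Laan and Kallus (2026a). They introduced a KL-projected recursion for log-ratio classes and showed that ratio realizability suffices for OPE. The inequality $A'\le\gamma A$ used in Lemma 2 is their contraction lemma. Their discounted population bound multiplies the KL approximation error by $1/(1-\gamma)$, and their doubly robust estimator adds a separately fitted value function. The bound for that fit has its own horizon factor (van der Laan and Kallus, 2026b). They also treat general convex classes, limited coverage and an undiscounted analogue.

For linear classes, Theorem 3 shows that the fixed points of their recursion are already doubly robust, with constant at most $2$. Contraction contributes only the improvement from $2$ to $1+\sqrt\gamma$.

**Techniques.** The fact that exponential moment closures preserve entropy dissipation is classical (Levermore, 1996). Hiding labels in a large state space follows Foster et al. (2022) and Jia et al. (2024). Proposition 1 is the regret bound of Zinkevich (2003).

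## 6 Concluding Remarks

Under two-sided coverage, misspecification costs a product of two approximation errors, with no condition number and no horizon factor. Uniformly over horizons, finite samples add a term of order $V\varepsilon_w^2/\ln n$, and both terms are necessary.

The analysis does not cover dependent data or ratios that approach zero. We do not claim that the statistical remainders, or the exponents in Proposition 8, are optimal. For $0<\gamma<1$, the exact leading constant between $1+\gamma$ and $1+\sqrt\gamma$ remains open.

## A Proof of Theorem 4

Since $|\hat J-J|\le1$, we may assume $\zeta\le1$. Fix $f,q\in\mathcal F_\phi$ with $\operatorname{osc}f\le B/2$ and $\operatorname{osc}q\le2V$, and let $\theta_f,\theta_q$ be their coefficients on $\phi$. Put
$$\ell:=\ln w-f,\qquad e:=Q-q,\qquad g_\theta:=\ln\frac{d\mu_\theta}{d\nu},\qquad\mathcal E_\theta:=\mathcal E(\mu_\theta).$$
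For $\theta\in\Theta_B$, the measures $\mu,\nu,\mu_\theta$ are within a factor $C_B$ of each other, and $\operatorname{osc}g_\theta\le2B$. Moreover,
$$(\theta-\theta_f)^\top\phi=g_\theta+\ell+\text{const}. \tag{5}$$
Both parts of the theorem follow from a more general form.

**Theorem 9.** Suppose $\operatorname{sd}(\ell)\le\kappa_w\le C_B$ and $0\le\kappa_Q\le C_BV$. Suppose also that, for all $\theta\in\Theta_B$,
$$|\langle\ell-P_\gamma\ell\rangle_{\mu_\theta}|\le\kappa_w\sqrt{\mathcal E_\theta},\qquad|\langle e-P_\gamma e\rangle_{\mu_\theta}|\le\kappa_Q\sqrt{\mathcal E_\theta}. \tag{6}$$
Then, with probability at least $1-\delta$, every balanced list satisfies
$$|\hat J-J|\le\kappa_Q\kappa_w+V\kappa_w^2/B+C_B(1+V)\zeta .$$

*Proof.* Work on the event of Proposition 10. Define
$$y^2:=\frac1T\sum_t\mathcal E_{\theta_t},\qquad Z:=\frac1T\sum_t\theta_q^\top\hat z(\theta_t).$$
Let $\lambda:=B/(4V)$. If $V=0$, then $\theta_q=0$ and $Z=0$, and we take $\lambda=1$. Both points $\theta_f\pm\lambda\theta_q$ lie in $\Theta_B$, so (2) gives
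$$\frac1T\sum_t(\theta_t-\theta_f)^\top\hat z(\theta_t)+\lambda|Z|\le\frac1n .$$

By (5) and (6), $(\theta-\theta_f)^\top z(\theta)\ge\mathcal E_\theta-\kappa_w\sqrt{\mathcal E_\theta}$. Combine this with (12), with $\frac1T\sum_t\sqrt{\mathcal E_{\theta_t}}\le y$, and with $1/n\le\zeta^2$. For some $\eta=C_B\zeta$, we obtain
$$y^2+\lambda|Z|\le\kappa_wy+\eta(y+\kappa_w+\eta). \tag{7}$$
Dropping $\lambda|Z|$ gives $y(y-\kappa_w-\eta)\le\eta(\kappa_w+\eta)$. Hence $y\le\kappa_w+2\eta$. Returning to (7) and using $\kappa_wy-y^2\le\kappa_w^2/4$, we get
$$|Z|\le V\kappa_w^2/B+C_BV\zeta .$$

Finally, (1) implies
$$\langle\bar r\rangle_{\mu_\theta}-J=\theta_q^\top z(\theta)+\langle e-P_\gamma e\rangle_{\mu_\theta}.$$
Average this over the list and apply (6) and (11). The result is $|\hat J-J|\le|Z|+\kappa_Qy+C_B(1+V)\zeta$. Substituting the bounds on $y$ and $Z$ proves the claim. ∎

For Theorem 4(a), let $f,q$ attain the minima in Definition 1. Since constants belong to $\mathcal F_\phi$, we have $2\varepsilon_w\le\operatorname{osc}(\ln w)$ and $2\varepsilon_Q\le V$. Hence $\operatorname{osc}f\le2\operatorname{osc}(\ln w)\le B/2$ and $\operatorname{osc}q\le2V$. By (3), the hypotheses of Theorem 9 hold with
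$$\kappa_w=\sqrt{1+\sqrt\gamma}\;\varepsilon_w,\qquad\kappa_Q=\sqrt{1+\sqrt\gamma}\;\varepsilon_Q .$$

For Theorem 4(b), let $h$ be bounded and centered under $\mu$. Invariance of $\nu$ gives
$$\langle h-P_\gamma h\rangle_{\mu_\theta}=\iint\{\exp g_\theta(x')-\exp g_\theta(x)\}\,h(x')\,P_\gamma(x,dx')\,\nu(dx).$$
The term in braces is at most $C_B|g_\theta(x')-g_\theta(x)|$ in absolute value, and the law of $x'$ is $\nu$. By Cauchy–Schwarz and (4), the integral is at most $C_B\operatorname{sd}(h)\sqrt{\mathcal E_\theta}$ in absolute value. We may therefore take $\kappa_w=C_B\operatorname{sd}(\ell)$ and $\kappa_Q=C_B\operatorname{sd}(e)$, noting that $\operatorname{sd}(\ell)\le B$ and $\operatorname{sd}(e)\le3V$. ∎

## B Proof of Theorem 5

Both constructions use hidden labels. Let $N:=16n^2$, and let $U$ be uniform on $\mathcal Y:=\{1,\dots,N\}\times\{\pm1\}$. Draw independent uniform signs $\sigma_1,\dots,\sigma_N$, and give the point $(j,y)$ the label $\sigma(j,y):=\sigma_jy$.

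In each construction, a point of $\mathcal Y$ is generated by drawing its label, drawing an independent uniform index $j$, and solving for $y$. The $2n$ indices in the data are distinct with probability at least $1-2n^2/N=7/8$. On that event, after averaging over $(\sigma_j)$, the observed signs $y$ are uniform and independent of all other observed variables.

Rewards are Bernoulli and independent of the next state given the current state. We construct two mixtures of problems, each with a single value of $J$, whose data laws are within total variation $1/4$. Under one of the mixtures, any estimator then errs by at least half the difference of the values with probability at least $3/8$. The same holds for some member of that mixture.

### B.1 Part (a)

Let $\mathcal X=\mathcal Y$, $p_0^\pi=U$, $\tau:=\tanh b$ and $\mu=(1+\tau\sigma)U$. From $x$, the chain moves to a uniform point with the opposite label. Then $\nu=U$ and $w=1/(1+\tau\sigma)$, so $\operatorname{osc}(\ln w)=2b$. Also $\sigma-P_\gamma\sigma=(1+\gamma)\sigma$.

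The two mixtures use the mean rewards
$$\bar r_\pm:=\tfrac12\pm(1+\gamma)a(\sigma-\tau)\in[0,1].$$
Then $J_\pm=\frac12\mp(1+\gamma)a\tau$, and (1) holds with $Q_\pm=\pm a\sigma$ up to a constant. Since $\langle\sigma\rangle_\mu=\tau$, the rewards are i.i.d. Bernoulli$(1/2)$ under both mixtures. The data laws therefore agree when the indices are distinct. Half the difference of the values is $(1+\gamma)a\tau$. ∎

### B.2 Part (b)

Set
$$\kappa:=\frac{\tanh b}8,\qquad p_\pm:=\frac{1\pm\kappa}2,\qquad L:=\Big\lceil\frac{\ln(8n)}{2\kappa}\Big\rceil .$$
Let $\mathcal X=\{0,\dots,L\}\times\mathcal Y$, and call the first coordinate the level. Let $\Lambda_k\propto(p_-/p_+)^k$ be a distribution on levels, and take $\mu=\Lambda\otimes U$. Then $\Lambda_L\le e^{-2\kappa L}\le1/(8n)$.

The two mixtures use the parameters
$$(c,s)=\Big(\frac12,\frac v{4L}\Big)\qquad\text{and}\qquad(c,s)=\Big(\frac14,\frac vL\Big).$$
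They share the value of $sc^2$. Put $\tau:=2\kappa/c\le\tanh b$.

**Dynamics.** At level $k$ with label $\sigma$, draw $D\in\{\pm1\}$ with mean $\kappa+c\sigma$. Move to level $k+D$, truncated to $[0,L]$. Independently draw the new point of $\mathcal Y$ from $(1-\tau\sigma)U$.

Under this last law, $D$ has mean $\kappa-c\tau=-\kappa$. Detailed balance for the level shows that $\nu=\Lambda\otimes(1-\tau\sigma)U$ is invariant. Thus $w=1-\tau\sigma$ and $\operatorname{osc}(\ln w)\le2b$.

**Feature and rewards.** Let $d_k:=1-(p_-/p_+)^{k+1}$ for $k\ge-1$, so $d_{-1}=0$. Define the feature $\phi(k):=\sum_{0\le l<k}d_l\in[0,L]$. Since $p_+d_k-p_-d_{k-1}=\kappa$, at every level $k<L$ we have
$$P\phi-\phi=\kappa+\tfrac12c\sigma(d_k+d_{k-1}).$$
Define
$$Q:=s\phi,\qquad J:=\tfrac12+s\kappa,\qquad\bar r:=J+Q-PQ .$$
Then (1) holds, $\varepsilon_Q=0$ and $V\le v$. Since $L\ge8/\tanh b\ge8v$, we have $s\le1/8$. Therefore $|\bar r-\frac12|\le2s\le\frac14$ at all levels.

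**Indistinguishability.** Consider a sample whose level is $k<L$. Its label is uniform, so
$$\mathbb E r=\tfrac12,\qquad\mathbb ED=\kappa,\qquad\operatorname{Cov}(r,D)=-\tfrac12sc^2(d_k+d_{k-1}).$$
These three numbers determine the law of the binary pair $(r,D)$, and they are the same in both mixtures. The data laws thus agree when the indices are distinct and no $x_i$ has level $L$. That event has probability at least $3/4$.

Since $L\le\ln(8n)/\kappa$, half the difference of the values is
$$\frac{3v\kappa}{8L}\ge\frac{3v\tanh^2b}{512\ln(8n)}\ge\frac{v\tanh^2b}{200\ln(8n)} .$$
∎

**Remark.** Use one tile per level in this example. The root of $z$ has level distribution proportional to $(p_+/p_-)^k$, whereas $\nu$ has level distribution proportional to $(p_-/p_+)^k$. For any fixed $b>0$, we get $\mathrm{TV}(\mu_\theta,\nu)\to1$ as $L\to\infty$. Theorem 3 nevertheless applies.

## C Proof of Theorem 7

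**Population bound.** Aggregate $P_\gamma$ over the tiles in two ways, once with $\nu(\cdot|A_k)$ and once with $\mu(\cdot|A_k)$. By Assumption 3, the two matrices have the same zero pattern. The first has the positive stationary vector $(\nu(A_k))_k$. Hence all states are recurrent for both matrices, and the second also has a positive stationary vector.

Each positive stationary vector $p$ of the second matrix gives a measure $\sum_kp_k\mu(\cdot|A_k)=\mu_\theta$ with $z(\theta)=0$. Theorem 3 applies to it. Every stationary vector is a limit of positive ones, so the bound extends by continuity.

**Finite-sample bound.** In this section and Section D.2, $\lesssim$ hides a factor $C_B$, and
$$\zeta_*:=\sqrt{\frac{\ln(en/\delta)}{c_*n}} .$$
We may assume $\zeta_*\le1/C_B$ for a sufficiently large $C_B$, since otherwise the claim is trivial. Let $e:=Q-q$, where $q$ is the best uniform approximant of $Q$. Define
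$$\hat{\mathbb E}F:=\frac1n\sum_iw(x_i)\int F(x_i,x')\,\rho_i(dx').$$
Inside $\hat{\mathbb E}$, write $h$ and $h'$ for $h(x)$ and $h(x')$. For $u\ge0$, let $\mathcal H(u):=\hat{\mathbb E}(\sqrt{u'}-\sqrt u)^2$. Work on the event of Proposition 11.

On $A_k$, define
$$u:=\frac{\hat p_k}{\nu(A_k)},\qquad\xi(x):=\frac{n\nu(A_k)}{N_kw(x)} .$$
Then $\langle u\rangle_\nu=1$, and the weight of a sample in $A_k$ is $\omega_i:=\hat p_k/N_k=(w\xi u)(x_i)/n$. The ratio $w$ varies by a factor at most $\exp(2\varepsilon_w)$ on a tile. Together with (13), this gives
$$\xi\gtrsim1,\qquad|\xi-1|\lesssim\varepsilon_w+\zeta_* .$$
Also, (13) gives $\hat{\mathbb E}[u+u']\lesssim1$. By Cauchy–Schwarz,
$$\hat{\mathbb E}|u'-u|\lesssim\sqrt{\mathcal H(u)}. \tag{8}$$

Stationarity of $\hat p$ means that
$$\hat{\mathbb E}[\xi u(h'-h)]=0\qquad\text{for every }h\in\mathcal F_\phi. \tag{9}$$
It also implies that $\rho_i(u=0)=0$ whenever $u(x_i)>0$. Apply (9) with $h=\ln u$ on $\{u>0\}$ and $h=0$ elsewhere. Since $\ln y\le2(\sqrt y-1)$,
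$$0\le2\hat{\mathbb E}\big[\xi(\sqrt{uu'}-u)\big]=\hat{\mathbb E}[\xi(u'-u)]-\hat{\mathbb E}\big[\xi(\sqrt{u'}-\sqrt u)^2\big].$$
Combining this with (8) and (15) yields
$$\mathcal H(u)\lesssim|\hat{\mathbb E}[u'-u]|+(\varepsilon_w+\zeta_*)\hat{\mathbb E}|u'-u|\lesssim(\varepsilon_w+\zeta_*)\sqrt{\mathcal H(u)}+\zeta_*^2 .$$
Consequently,
$$\sqrt{\mathcal H(u)}\lesssim\varepsilon_w+\zeta_* . \tag{10}$$

By (9), $\sum_i\omega_i\Delta_iq=0$. Hence
$$\hat J_{\rm DM}-J=\sum_i\omega_i(r_i-J-\Delta_iQ)+\hat{\mathbb E}[\xi u(e-e')].$$
The first term has absolute value $\lesssim(1+V)\zeta_*$ by (13) and (14). The second equals
$$\hat{\mathbb E}[(\xi-1)u(e-e')]+\hat{\mathbb E}[ue-u'e']+\hat{\mathbb E}[(u'-u)e'].$$
Each of these three terms has absolute value $\lesssim\varepsilon_Q(\varepsilon_w+\zeta_*)$. For the first, use the bound on $\xi-1$. For the second, sum (14) over the tiles with the values of $u$ as weights. For the third, use (8) and (10). Since $\varepsilon_Q\le V$, the proof is complete. ∎

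## D Individual Concentration Bounds

We use two standard inequalities. Let $Y_1,\dots,Y_n$ be i.i.d. with $|Y_i|\le M$, and let $t\ge1$. Bernstein's inequality gives, with probability at least $1-4e^{-t}$,
$$\Big|\frac1n\sum_iY_i-\mathbb EY_1\Big|\le C\Big(\sqrt{\frac{t\,\mathbb EY_1^2}n}+\frac{Mt}n\Big).$$
For $n\ge2$, the same statement holds with $\mathbb EY_1^2$ replaced by $\frac1n\sum_iY_i^2$. This follows from the empirical Bernstein inequality (Maurer and Pontil, 2009, Theorem 4).

### D.1 Log-Linear Weights

**Proposition 10.** In the setting of Section A, with probability at least $1-\delta$, all $\theta\in\Theta_B$ satisfy
$$\Big|\sum_i\omega_i(\theta)r_i-\langle\bar r\rangle_{\mu_\theta}\Big|\le C_B\zeta,\qquad|\theta_q^\top(\hat z-z)(\theta)|\le C_BV\zeta, \tag{11}$$
$$|(\theta-\theta_f)^\top(\hat z-z)(\theta)|\le C_B\zeta\big(\sqrt{\mathcal E_\theta}+\operatorname{sd}(\ell)+\zeta\big). \tag{12}$$

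*Proof.* Let $u_\theta:=d\mu_\theta/d\mu$ and $h_\theta:=(\theta-\theta_f)^\top\phi$. Consider the four families $Y_i(\theta)$ obtained by multiplying $u_\theta(x_i)$ by
$$1,\qquad r_i,\qquad\Delta_iq/V,\qquad\Delta_ih_\theta .$$
Omit the third if $V=0$. Each family is bounded by $C_B$ and is $C_B$-Lipschitz in $\|\cdot\|_\phi$.

The ball $\Theta_B$ has a $(B/n)$-net of size at most $(3n)^K$. Apply Bernstein's inequality on the net and take a union bound. Passing to the nearest net point changes $Y_i$ by at most $C_B/n\le C_B\zeta^2$. Thus, for all four families and all $\theta\in\Theta_B$,
$$\Big|\frac1n\sum_iY_i(\theta)-\mathbb EY_1(\theta)\Big|\le C_B\Big(\zeta\sqrt{\mathbb EY_1(\theta)^2}+\zeta^2\Big).$$

The normalizer $\frac1n\sum_iu_\theta(x_i)$ is at least $\exp(-B)$. By the first family, it is within $C_B\zeta$ of one. Since $|\mathbb EY_1|\le\sqrt{\mathbb EY_1^2}$, the same bound holds after dividing the empirical mean by this normalizer. The second and third families now give (11).

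For the fourth family, Jensen's inequality and (5) give
$$\mathbb EY_1(\theta)^2\le C_B\iint\big[\{g_\theta(x')-g_\theta(x)\}^2+\{\ell(x')-\ell(x)\}^2\big]P_\gamma(x,dx')\,\mu_\theta(dx).$$
The first part is at most $C_B\mathcal E_\theta$ by (4). The second is at most $C_B\operatorname{sd}(\ell)^2$, because $\mu_\theta\le C_B\nu$, $\nu P_\gamma=\nu$ and $\nu\le C_B\mu$. This proves (12). ∎

### D.2 Tile Coding

**Proposition 11.** In the setting of Section C, the following hold with probability at least $1-\delta$. For every $k$,
$$\Big|\frac{N_k}{n\mu(A_k)}-1\Big|\lesssim\zeta_*,\qquad\hat{\mathbb E}[1_{A_k}+1_{A_k}']\lesssim\mu(A_k), \tag{13}$$
$$\begin{aligned}\Big|\frac1n\sum_{x_i\in A_k}(r_i-J-\Delta_iQ)\Big|&\lesssim(1+V)\zeta_*\mu(A_k),\\ \big|\hat{\mathbb E}[(1_{A_k}e)'-1_{A_k}e]\big|&\lesssim\varepsilon_Q\zeta_*\mu(A_k).\end{aligned} \tag{14}$$
Moreover, every nonnegative $u\in\mathcal F_\phi$ with $\langle u\rangle_\nu=1$ satisfies
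$$|\hat{\mathbb E}[u'-u]|\lesssim\zeta_*\sqrt{\mathcal H(u)}+\zeta_*^2. \tag{15}$$

*Proof.* Since $\zeta_*$ is small, $n\ge2$ and $K\le1/c_*\le n$. For any fixed bounded $h$, invariance of $\nu$ shows that $\hat{\mathbb E}[h'-h]$ has mean zero. The first average in (14) has mean zero by (1).

After removing the factors $1+V$ and $\varepsilon_Q$, each summand underlying (13) and (14) is bounded by $C_B$. Its second moment is $\lesssim\mu(A_k)+\mu P_\gamma(A_k)\lesssim\mu(A_k)$. Bernstein's inequality and a union bound prove (13) and (14) with probability at least $1-\delta/2$.

For (15), first consider $h\in\mathcal F_\phi$ with values in $[0,1]$ and support in at most $s\ge1$ tiles. Rounding its values to multiples of $1/n$ leaves at most $\{K(n+1)\}^s$ possibilities. Apply the empirical Bernstein inequality to each, allotting total failure probability $2^{-s-1}\delta$ to the value $s$. By Jensen's inequality, simultaneously for all such $h$ and $s$,
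$$|\hat{\mathbb E}[h'-h]|\lesssim\zeta_*\sqrt{sc_*\,\hat{\mathbb E}(h'-h)^2}+sc_*\zeta_*^2. \tag{16}$$
The rounding error is absorbed because $1/n\le c_*\zeta_*^2$.

Now let $[u]_j$ be $u$ clipped to $[2^j,2^{j+1}]$, and put $h_j:=2^{-j}[u]_j-1$ for $j\in\mathbb Z$. Then $u=\sum_j2^jh_j$. The function $h_j$ takes values in $[0,1]$ and is supported on the $s_j$ tiles where $u>2^j$. We have
$$\sum_j2^js_jc_*\le2\langle u\rangle_\mu\lesssim1 .$$
The differences $\sqrt{[u']_j}-\sqrt{[u]_j}$ have a common sign and sum to $\sqrt{u'}-\sqrt u$. Also
$$2^j(h_j'-h_j)^2\le8\Big(\sqrt{[u']_j}-\sqrt{[u]_j}\Big)^2 .$$
It follows that $\sum_j2^j\hat{\mathbb E}(h_j'-h_j)^2\le8\mathcal H(u)$. Apply (16) to each nonzero $h_j$, multiply by $2^j$, and sum using Cauchy–Schwarz. This gives (15). ∎

## E Proofs of Propositions in the Main Text

### E.1 Proposition 1

*Proof.* Let $\eta:=R/(2\sqrt T)$ and $\theta\in\Theta_B$. Projection is nonexpansive and $\|\hat z\|_2\le2$, so
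$$\|\theta_{t+1}-\theta\|_2^2\le\|\theta_t-\theta\|_2^2-2\eta(\theta_t-\theta)^\top\hat z(\theta_t)+4\eta^2 .$$
Summing over $t$ bounds the left side of (2) by $R^2/(2\eta T)+2\eta=2R/\sqrt T\le1/n$. ∎

### E.2 Proposition 8

*Proof.* Partition $[0,1]^d$ into cubes of side $h\asymp(\ln n/n)^{1/(2s+d)}$, and take $\delta=1/n$.

For the first claim, use piecewise polynomials of degree at most $\lfloor\max\{\alpha,\beta\}\rfloor$ and set $B=\max\{1,8M\}$. Taylor's theorem gives $\varepsilon_Q=O(h^\alpha)$ and $\varepsilon_w=O(h^\beta)$. Also $K=O(h^{-d})$ and $V\le2M$. Theorem 4(a) bounds the error by
$$O\Big(h^{\alpha+\beta}+h^{2\beta}+\sqrt{h^{-d}\ln n/n}\Big)=O(h^s).$$

For the second claim, piecewise constants give the same approximation orders, and $c_*$ is at least a constant times $h^d$. Theorem 7 gives the same bound without the term $h^{2\beta}$. ∎
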